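# Uniqueness and stability for convex water tanks above a flat floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A membrane carries a given volume of water above a rigid obstacle. Its equilibria are the stationary points of a nonconvex variational problem introduced by Bonnans, Bessi Fourati and Smaoui. Assume that the membrane spans a bounded convex planar domain, that the water is its only load, and that the obstacle is a horizontal floor. We prove that each volume then has exactly one equilibrium, and that it satisfies the second-order sufficient optimality condition. When the water surface lies below the rim, the pond and the contact set are convex and the depth of water is log-concave. It follows that the decomposition algorithm converges linearly from every starting point and that, on convex polygons, the finite element error has optimal order. We also show that a uniform load can destroy uniqueness.

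*Keywords:* Obstacle problem; Nonconvex variational problems; Uniqueness; Second-order optimality conditions; Mean convex surfaces

## 1. Introduction

Let a membrane be fixed along the boundary of a bounded domain $\Omega\subset\mathbb R^2$, and let $v$ be its downward displacement. A volume $L>0$ of water settles at the level $h=h(v,L)$ for which $\int_\Omega(v-h)_+=L$. Given a load $f$ and an obstacle $\Phi$, the water tank problem is

$$\operatorname*{Min}_{v\in K}\ F(v):=\frac12\int_\Omega|\nabla v|^2-\frac12\int_\Omega(v-h)_+^2-\int_\Omega fv-hL,\tag{RP}$$

where $K=\{v\in H_0^1(\Omega);\ v\le\Phi\}$.

Bonnans, Bessi Fourati and Smaoui [6] proved that solutions exist, and that $F$ is convex for small tanks but not in general. Their finer results are therefore conditional. The second-order sensitivity analysis and the error estimate for solutions assume uniqueness and a second-order sufficient condition. For the decomposition algorithm, they show that limit points are stationary. They also ask when their $O(\varepsilon^{1/2})$ finite element estimate can be improved to $O(\varepsilon)$ [6, Remark 9.3].

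Without load and obstacle, the optimality system is the plasma problem of Temam [20] and of Berestycki and Brézis [5]. Its solution is unique if the second Dirichlet eigenvalue of $\Omega$ exceeds 1; see [4] for related results. Schaeffer [18] found a domain with several solutions, and Acker [1] constructed a convex configuration in convex domains. For general semilinear equations, convexity of the domain need not pass to the level sets [13].

The closest recent works are those of Bartolucci, Cosentino, Dutta and Thizy [3] and of Chen, Luo, Peng, Zhong and Zhou [8]. They prove uniqueness for the Lane–Emden equation in convex planar domains. They do so by comparing any solution with a ground state that has the same measure $|\nabla u|^2ds$ on the circle of boundary normals. This measure also enters our Lemma 3.1. Apart from [6], none of these papers involves an obstacle.

We show that the assumptions of [6] hold for every volume when $\Omega$ is convex, $f=0$ and $\Phi$ is a positive constant. No smoothness or symmetry of $\Omega$ is required.

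The floor creates two difficulties. First, the contact set could have many components and a singular boundary. We deal with this by attaching to any equilibrium a family of mean convex surfaces in $\mathbb R^3$ and showing that they are nested (Section 4). This yields the shape of the pond (Section 5). Second, the water lying on the floor adds a negative term to the second variation. We control it by changing coordinates and applying Hardy's operator, which reduces stability to Wirtinger's inequality (Section 6). Uniqueness and the numerical consequences are proved in Sections 7 and 8, and Section 9 shows that $f=0$ cannot be dropped.

## 2. Setting and main result

Except in Section 9, we assume:

> (H) $\Omega\subset\mathbb R^2$ is bounded, open and convex, $f=0$, and $\Phi\in(0,+\infty]$ is constant.

Write $\|v\|=\|\nabla v\|_{L^2}$ and $\gamma(v)=(v-h(v,L))_+$. By [6, Sections 3 and 4], (RP) has a solution, and $F$ is of class $C^1$ with

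$$DF(v)z=\int_\Omega\nabla v\cdot\nabla z-\int_\Omega\gamma(v)z .$$

We call $v\in K$ *stationary* if $DF(v)(w-v)\ge0$ for all $w\in K$. Its *pond* is $P=\{v>h\}$ and its *contact set* is $I=\{v=\Phi\}$. Denoting by $z_P$ the mean of $z$ over $P$, set

$$Q_v(z)=\int_\Omega|\nabla z|^2-\int_P(z-z_P)^2 .$$

**Theorem 2.1.** *Assume (H), and let $L>0$.*

(i) *Problem (RP) has exactly one stationary point $v$, which is therefore its unique solution.*

(ii) *$Q_v(z)>0$ for every nonzero $z\in H_0^1(\Omega)$ that vanishes a.e. on $I$.*

(iii) *If $h>0$, then $\log(v-h)$ is concave on the convex set $P$, and all the sets $\{v>s\}$ are convex. The contact set is empty, a point, or a convex body.*

We shall see that $\{v=h\}$ is negligible and that critical directions vanish a.e. on $I$. Thus (ii) gives the second-order sufficient condition of [6, Theorem 7.5], and the hypotheses of the sensitivity result [6, Theorem 8.1(ii)] hold at every volume.

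We first prove (ii) and (iii) for an arbitrary stationary point $v$, fixed until the end of Section 6. Set

$$u=v-h,\qquad M=\max u>0,\qquad S=\{u=M\},\qquad N=\Omega\setminus I .$$

The function $v$ solves the classical obstacle problem with load $u_+$. By the regularity theory for that problem [10, Chapter 1] and for convex domains [12, Theorem 3.2.1.2], $v\in H^2(\Omega)\cap C^{1,1}_{\rm loc}(\Omega)$ and

$$-\Delta u=u_+\mathbf 1_N\ \text{ a.e.},\qquad DF(v)z=-M\int_Iz .\tag{1}$$

In particular $v>0$ in $\Omega$. Directions tangent to $K$ are nonpositive a.e. on $I$, so by (1) the critical ones vanish a.e. there. In $N$, the function $u$ is locally in $W^{3,m}$ for every finite $m$.

If $|I|=0$, then $v$ is also stationary for $\Phi=+\infty$, and we redefine $I$ to be empty. Thus either $I=\emptyset$, or $I=S$ and $|I|>0$.

**Lemma 2.2.** *Statement (ii) holds if $h\le0$.*

**Proof.** Here $u>0$ and $P=\Omega$. Test (1) with $z^2/u$, first for $z\in C_c^\infty(\Omega)$. By density and Fatou's lemma,

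$$\int_\Omega|\nabla z|^2-\int_Nz^2\ge\int_\Omega u^2|\nabla(z/u)|^2\qquad\text{for all } z\in H^1_0(\Omega).$$

If $z=0$ a.e. on $I$, the left-hand side equals $Q_v(z)-|\Omega|z_P^2$. Hence $Q_v(z)\le0$ forces $z$ to be a multiple of $u$ with zero mean, so that $z=0$. □

From now until the end of Section 6, we assume $h>0$. As $u$ is superharmonic, each component of $\{u<s\}$, for $-h<s\le M$, reaches $\partial\Omega$. These sets are therefore connected, and so is $N$.

We use the following theorem of Hartman and Wintner [14]. Let $w\in W^{2,m}_{\rm loc}$, $m>2$, satisfy $|\Delta w|\le C(|w|+|\nabla w|)$ locally in a connected planar open set, with $w\not\equiv0$. Then near each of its zeros, $w$ agrees to leading order with a nonzero homogeneous harmonic polynomial, and the same holds for the gradients. In particular, the critical points of $u$ in $\{u\le0\}$ are isolated.

## 3. The stress potential

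Let $R$ be the rotation by $\pi/2$, and write $u_y=y\cdot\nabla u$ for $y\in\mathbb R^2$. Put

$$\rho=|\nabla u|,\qquad t=\tfrac12(\rho^2+u_+^2),$$

so that $t$ is the classical $P$-function [19]. Where $\rho>0$, define

$$e=-\nabla u/\rho=(\cos\theta,\sin\theta),\qquad \tau=Re,\qquad \kappa=\partial_\tau\theta .$$

Thus $\kappa$ is the curvature of the level line.

Since $\nabla u=0$ on $I$, equation (1) gives $(\Delta u+u_+)\nabla u=0$ a.e. This expresses that a flat floor exerts no horizontal force. It is also the compatibility condition for the existence of a map $W\in C^{1,1}_{\rm loc}(\Omega;\mathbb R^2)$, the gradient of an Airy stress function, such that

$$DW=2t\,\mathrm{Id}-2\nabla u\otimes\nabla u .\tag{2}$$

Define

$$Y=W+u\nabla u,\qquad B=tu-Y\cdot\nabla u=\tfrac12u(u_+^2-\rho^2)-W\cdot\nabla u .$$

The matrix $DY$ is symmetric, and differentiation gives

$$\Delta W=4u_+\nabla u,\qquad DY\,\nabla u=u\nabla t,\qquad \nabla B=t\nabla u-D^2u\,Y .\tag{3}$$

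For a symmetric matrix $A$ we have $(\operatorname{tr}A)\mathrm{Id}-A=RAR^{T}$. Applying this to $D^2u$ and to $\nabla u\otimes\nabla u-uD^2u$, we obtain in $N$

$$\nabla t=R\,D^2u\,R\nabla u,\qquad \nabla(Ry\cdot Y)=R(u_y\nabla u-u\nabla u_y).\tag{4}$$

The next lemma describes the behavior near the rim. Let $\varphi$ map the unit disc conformally onto $\Omega$, and set $e_0(\varphi(\zeta))=\zeta\varphi'(\zeta)/|\zeta\varphi'(\zeta)|$. Recall from [17] that $\varphi'$ belongs to the Hardy space $\mathcal H^1$. Moreover, for some probability measure $\mu$ on the unit circle,

$$\Theta(\zeta):=1+\zeta\frac{\varphi''(\zeta)}{\varphi'(\zeta)}=\int\frac{\xi+\zeta}{\xi-\zeta}\,d\mu(\xi).$$

The images of the circles $|\zeta|=\text{const}<1$ are strictly convex curves with outer normal $e_0$.

**Lemma 3.1.** *Near $\partial\Omega$, $\rho$ is positive and bounded, and the level lines of $u$ are analytic Jordan curves. In addition:*

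(i) *As $x\to\partial\Omega$, we have $e-e_0\to0$ and $\liminf\kappa/\rho^3\ge0$.*

(ii) *If $y\ne0$, then $u_y$ does not tend to zero on all of $\partial\Omega$.*

(iii) *The origin and the additive constant in $W$ can be chosen so that $x\cdot e\ge c$ and $W\cdot e\ge c$ near $\partial\Omega$, for some $c>0$.*

**Proof.** The function $v\circ\varphi$ is harmonic near the unit circle and extends across it by reflection. By Hopf's lemma, the holomorphic function $b=-2\zeta\partial_\zeta(v\circ\varphi)$ is real and positive on the circle. We have

$$\rho(\cos\theta-i\sin\theta)=b/(\zeta\varphi').\tag{5}$$

Integrating the formula for $\Theta$ and using Jensen's inequality, we get

$$\tfrac14\le|\varphi'(\zeta)/\varphi'(0)|\le\Lambda:=\int|\xi-\zeta|^{-2}d\mu(\xi).$$

This proves the opening assertions and the first part of (i).

Differentiating (5) gives $\kappa=\rho\operatorname{Re}(\Theta/b-\zeta b'/b^2)$. Let $\delta=1-|\zeta|$. Then $\operatorname{Re}\Theta\ge\delta\Lambda$ and $|\Theta|\le2\Lambda^{1/2}$, while $\operatorname{Im}(1/b)$ and $\operatorname{Re}(\zeta b'/b^2)$ are $O(\delta)$. Hence

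$$\kappa\ge\rho\delta\,(c\Lambda-C\Lambda^{1/2}-C).$$

Where $\kappa<0$, it follows that $\Lambda$ is bounded. There $\rho$ is bounded away from zero and $\kappa\ge-C\delta$. This proves (i).

By (5), $\nabla u$ has a.e. on the circle a nonzero radial limit, normal to $\partial\Omega$. This proves (ii).

Finally, $W$ is Lipschitz on $\overline\Omega$. By (2) and (5), $dW=\rho^2dx$ along $\partial\Omega$, with $\rho>0$ a.e. For each unit vector $\nu$, the functions $\nu\cdot x$ and $\nu\cdot W$ therefore increase and decrease on the same arcs of $\partial\Omega$. So the convex hull of $W(\partial\Omega)$ has nonempty interior, and any outer normal to $\Omega$ at $x$ is an outer normal to this hull at $W(x)$. Place the origin in the interior of both sets. By (i), the cluster values of $e$ at $x\in\partial\Omega$ are outer normals at $x$, and (iii) follows. □

We keep the normalization (iii) from now on.

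## 4. A family of mean convex surfaces

The purpose of this section is the following global inequality.

**Proposition 4.1.** *There is $c>0$ such that $B\ge c\rho$ in $\Omega$. The function $u$ has no critical point in $\{u\le0\}$, and $B$ and $t$ are positive in $\Omega$.*

Mean curvature $H$ will mean the sum of the principal curvatures, counted positively for a sphere with its outer normal. We use the strong maximum principle for $W^{2,\infty}$ functions [11, Theorem 9.6].

Let $X:\Sigma\to\mathbb R^3$ be a $C^{1,1}$ immersion of a closed surface, with unit normal $n$. A *filling* of $X$ consists of a compact topological 3-manifold $\mathcal M$ with boundary $\Sigma$ and a continuous, locally injective map $\iota:\mathcal M\to\mathbb R^3$ extending $X$. We require that $\iota$ map small neighborhoods of boundary points to the inner side of the surface, that is, the side opposite to $n$. This notion is due to Alexandrov [2].

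Lifts through $\iota$ of a map defined on a connected set coincide as soon as they agree at one point. A homotopy of a compact set, initially lifted to the interior of $\mathcal M$, can be lifted up to and including the first time that it meets $\Sigma$.

The persistence of fillings under mean convex deformations is a known idea; compare [15]. We prove the version that we need.

**Lemma 4.2.** *Let $X_\sigma$, $\sigma\in[\sigma_0,\sigma_1]$, be immersions of $\Sigma$, continuous in $C^1$ and bounded in $C^{1,1}$, with $H\ge0$ a.e. Suppose that, for some $d>0$, any two planar open pieces of $X_\sigma$ with opposite normals lie in planes at distance at least $d$. If $X_{\sigma_0}$ has a filling, then so does $X_{\sigma_1}$.*

**Proof.** Choose $\delta<d/2$ such that the maps $E(x,r)=X_\sigma(x)-rn_\sigma(x)$ are locally bi-Lipschitz for $|r|\le2\delta$, uniformly in $\sigma$. Suppose that $X_\sigma$ has a filling. Let $r^*>0$ be the supremum of the $r\le\delta$ for which $E$ lifts to an embedding of $\Sigma\times[0,r]$ extending the inclusion of $\Sigma$. We claim that $r^*=\delta$.

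The lift extends to $r=r^*$. The image of $\Sigma\times\{r^*\}$ does not meet the open collar $\{r<r^*\}$, on which the lift is injective. If $r^*<\delta$, two distinct points $(x,r^*)$ and $(y,r^*)$ must therefore have the same image.

Near this image, the two adjacent parts of the collar are disjoint. The two parallel surfaces are thus tangent graphs $f_x\ge f_y$, with outer normals pointing up and down respectively. Each has mean curvature

$$\sum_i\frac{\kappa_i}{1-r^*\kappa_i}=H+\sum_i\frac{r^*\kappa_i^2}{1-r^*\kappa_i}\ge0\quad\text{a.e.},$$

where the $\kappa_i$ are the principal curvatures of $X_\sigma$. By the strong maximum principle, the graphs coincide locally and both mean curvatures vanish. So $X_\sigma$ is planar near $x$ and $y$, with opposite normals and planes at distance $2r^*<d$. This contradiction proves the claim.

For $\sigma'$ near $\sigma$, add $(1-2r/\delta)_+(X_{\sigma'}-X_\sigma)(x)$ to $\iota$ on the collar. This perturbation has a small Lipschitz constant, so it produces a filling of $X_{\sigma'}$. The admissible step $|\sigma'-\sigma|$ is uniform, and the conclusion follows. □

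For $\sigma\ge0$, define

$$X_\sigma(x)=\bigl(x+\sigma^2W(x),\ g(\sigma u(x))\bigr),\qquad g(s)=2\int_0^s\sqrt{1+r_+^2}\,dr .$$

This is an instance of the generalized Weierstrass representation [16].

**Lemma 4.3.** *Each $X_\sigma$ is a $C^{1,1}_{\rm loc}$ immersion of $\Omega$. With $m^2=1+\sigma^2u_+^2$ and $\lambda=m^2+\sigma^2\rho^2$, it has the unit normal*

$$n=\lambda^{-1}(-2m\sigma\nabla u,\ m^2-\sigma^2\rho^2).$$

*Its mean curvature is $H=\mathbf 1_N\,\mathcal K(X_{\sigma,3},n)$ a.e., where $\mathcal K\ge0$ is Lipschitz and independent of $\sigma$. Moreover,*

$$n\cdot\partial_\sigma X_\sigma=\frac{2m}{\lambda}(u+2\sigma^2B).\tag{6}$$

**Proof.** By (2), with $e$ arbitrary where $\rho=0$,

$$\partial_\tau X_\sigma=(\lambda\tau,0),\qquad \partial_eX_\sigma=\bigl((m^2-\sigma^2\rho^2)e,\,-2m\sigma\rho\bigr).$$

So $X_\sigma$ is conformal, with factor $\lambda$ and normal $n$. By (1) and (3),

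$$\Delta X_\sigma=-2\cdot\mathbf 1_N\,\sigma u_+m^{-1}\lambda\,n .$$

Since $\Delta X_\sigma=-\lambda^2Hn$ and $1+n_3=2m^2/\lambda$, we may take

$$\mathcal K(g(s),n)=s_+(1+s_+^2)^{-3/2}(1+n_3).$$

Finally, $\partial_\sigma X_\sigma=(2\sigma W,2mu)$, which gives (6). □

**Proof of Proposition 4.1.** *Step 1: boundary curves.* For $s$ near $-h$, let $\Gamma_\sigma(s)$ be the image of $\{u=s\}$ under $x+\sigma^2W$. This curve has normal $e$, and $(x+\sigma^2W)\cdot e>0$. Its polar angle is therefore strictly monotone, with total variation $2\pi$ by continuity in $\sigma$. So it bounds a star-shaped domain $\Omega_\sigma(s)$. Since $W\cdot e>0$, we have $\overline{\Omega_{\sigma'}(s)}\subset\Omega_\sigma(s)$ for $\sigma'<\sigma$.

The curves $W(\{u=s\})$ are likewise star-shaped. They are disjoint, because $e\cdot dW=\rho\,du$ there. Fix a level $s_0$ near $-h$ such that $W(\{u=s_0\})$ avoids the images of the finitely many critical points in $\{u\le0\}$. Write $\Gamma_\sigma$ and $\Omega_\sigma$ for $\Gamma_\sigma(s_0)$ and $\Omega_\sigma(s_0)$. For all large $\sigma$,

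$$s_0\le u(x)\le0\ \text{ and }\ x+\sigma^2W(x)\in\Gamma_\sigma\quad\Longrightarrow\quad n_3(x)<0 .\tag{7}$$

Indeed, for such $x$ the point $W(x)$ is within $O(\sigma^{-2})$ of $W(\{u=s_0\})$, so $\rho(x)$ is bounded away from zero.

*Step 2: a filling.* Take $s_1\in(-h,s_0)$. For $\sigma>0$, close the surface $X_\sigma(\{u\ge s_1\})$ with the horizontal base $\Omega_\sigma(s_1)$. The two faces are smooth near their common edge, and meet at an interior angle in $(0,\pi)$. Round the edge by rolling a small ball along its inside. For $\sigma$ in a compact subset of $(0,\infty)$, one radius can be chosen so that the rounded strip has $H>0$ and stays below the height $z_0=g(\sigma s_0)$.

Lemma 4.2 applies to these closed surfaces. Indeed, $H>0$ on $P\cap N$, and $\nabla u$ is not constant on any open subset of $\{u<0\}$. Planar pieces can thus occur only in the base and at the top height. For small $\sigma$, the map $x+\sigma^2W$ is injective and the closed surface bounds a solid. Hence there is a filling for every $\sigma>0$.

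Fix a large $\sigma$ and a filling $(\mathcal M,\iota)$. Up to a height slightly above $z_0$, the surface is embedded. The number of preimages under $\iota$ is locally constant off the surface, vanishes far away, and increases by one when a single sheet is crossed inward. So $\iota$ is a homeomorphism over the solid enclosed below that height. In particular, $\overline{\Omega_\sigma}\times\{z_0\}$ lifts, and only its edge lifts to $\partial\mathcal M$.

*Step 3: the cylinder $\Omega_\sigma\times[z_0,0]$ lifts to the interior.* Raise the closed disc $\overline{\Omega_\sigma}\times\{z_0\}$. By (7), its lift enters the interior at once. Suppose that it first returns to $\partial\mathcal M$ at a point $x$ of height at most $0$.

As $x$ is reached from below, $n_3(x)\ge0$. By (7), the contact is not on the edge of the disc. The sheet through $x$ therefore lies locally above the disc, and $u$ has a local minimum at $x$. Being superharmonic, $u$ is then locally constant. This is impossible, since its critical points in $\{u\le0\}$ are isolated.

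*Step 4: nesting.* Lift the homotopy $X_{\sigma'}|_{\overline{\Omega_0}}$, $0\le\sigma'\le\sigma$, starting from the copy of $\overline{\Omega_0}\times\{0\}$ in the cylinder. For $\sigma'<\sigma$, the boundary curve $\Gamma_{\sigma'}\times\{g(\sigma's_0)\}$ stays in the cylinder, so its lift is interior.

Suppose that the lift first meets $\partial\mathcal M$ at some $\sigma'<\sigma$. Every contact point has height greater than $z_0$ and at most $g(\sigma'M)<g(\sigma M)$. The touched sheet therefore belongs to $X_\sigma(N)$ and satisfies $H=\mathcal K$.

The lifted surface is tangent to this sheet and lies on its inner side. Give it the orientation of the sheet. It then satisfies $H\le\mathcal K$: this follows from Lemma 4.3 if that orientation is its own, and from $H\le0\le\mathcal K$ otherwise. By the strong maximum principle, the two surfaces coincide locally. The set of contact points is thus open and closed in $\Omega_0$, and by continuity it includes $\partial\Omega_0$. This is a contradiction.

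The homotopy therefore lifts up to $\sigma'=\sigma$. At that time the lift agrees with the inclusion into $\partial\mathcal M$ on $\partial\Omega_0$, hence everywhere. So $X_{\sigma'}(x)$ approaches $X_\sigma(x)$ from the inner side of the sheet through $x$. By (6), $u+2\sigma^2B\ge0$ in $\Omega_0$. Letting $\sigma\to\infty$ and then $s_0\to-h$, we obtain $B\ge0$ in $\Omega$.

*Step 5: conclusion.* Lemma 3.1(iii) remains true if a small constant vector is added to $W$. Applying the above to these potentials gives $B\ge c\rho$.

Suppose that $x_0$ is a critical point with $u(x_0)\le0$. By the Hartman–Wintner theorem, $B/\rho=W(x_0)\cdot e+o(1)$ near $x_0$, and every unit vector is a cluster value of $e$ at $x_0$. This contradicts $B\ge c\rho$. At the remaining critical points $u>0$, so that $t=u^2/2$ and $B=u^3/2$ are positive. □

## 5. Shape of the pond

Fix $y\ne0$ and set $w=-u_y/B$. This function is bounded and locally Lipschitz, and it is not constant in $N$. We apply to it a nodal argument in the tradition of Radó, Kneser, and Cabré and Chanillo [7].

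**Lemma 5.1.** *In $N$ we have $\operatorname{div}((B/t)^2\nabla w)=0$. For any real $\ell$, no component of $\{w>\ell\}$ or of $\{w<\ell\}$ is relatively compact in $\Omega$.*

**Proof.** Let $w^*=Ry\cdot Y/t$. Combine (3) and (4) with the identity

$$(Y\cdot\nabla u)\,y-u_y\,Y=-(Ry\cdot Y)\,R\nabla u .$$

In $N$ we obtain

$$t^2\nabla w^*=R(u_y\nabla B-B\nabla u_y)=B^2R\nabla w,$$

which gives the equation. Since $\nabla w=0$ a.e. on $I$, we have

$$\det(\nabla w,\nabla w^*)=(B/t)^2|\nabla w|^2\quad\text{a.e. in }\Omega .$$

If $G$ were a relatively compact component, then $(w-\ell)\mathbf 1_G$ would be Lipschitz with compact support. The integral of the determinant over $G$ would vanish. Then $w$ would be constant in $G$, which is absurd. □

**Lemma 5.2.** *If $\ell\ge0$, the set $\{w<\ell\}$ is connected.*

**Proof.** Let $G$ be a component, and let $\ell_G=\inf_Gw<\ell$. For $s$ near $-h$, let $\ell_s$ be the minimum of $w$ on $\overline G\cap\{u\ge s\}$. By Lemma 5.1, it is attained at some $x_s\in G\cap\{u=s\}$. Moreover $\ell_s\downarrow\ell_G$ as $s\downarrow-h$.

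We claim that $\ell_G\le0$. Otherwise, set

$$Y'=Y-y/\ell_s,\qquad B'=tu-Y'\cdot\nabla u=B(1-w/\ell_s).$$

The vectors $Y'(x_s)$ are bounded. At $x_s$ we have $B'=\partial_\tau B'=0$ and $\partial_eB'\ge0$.

Write $Y'=y_1e+y_2\tau$ at $x_s$. The relation $B'=0$ gives $y_1=|s|\rho/2$. Since $u_{ee}=-u_{\tau\tau}=\kappa\rho$ there, (3) gives

$$u_{e\tau}y_1=\kappa\rho y_2,\qquad \partial_eB'=-t\rho-\kappa\rho y_1-u_{e\tau}y_2 .$$

It follows that

$$y_1\,\partial_eB'=-\rho\bigl(\tfrac14|s|\rho^3+\kappa|Y'|^2\bigr).$$

By Lemma 3.1(i), this is negative for $s$ near $-h$. The claim is proved.

Near $\partial\Omega$ we have $w=(y\cdot e)\,\rho/B$, and $\rho/B$ lies between positive constants. The sets

$$\mathcal A=\{x\in\Omega;\ |\varphi^{-1}(x)|>1-\delta,\ y\cdot e_0(x)<\alpha\}$$

are connected, because the direction of $e_0$ is strictly monotone on the image of each circle.

Consider two components of $\{w<\ell\}$. Choose $\alpha$ small and positive if $\ell>0$, and small and negative if $\ell=0$. For small $\delta$, the set $\mathcal A$ is contained in $\{w<\ell\}$. It contains the points $x_s$ of both components when $s$ is near $-h$. So the components coincide. □

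**Proposition 5.3.** *We have*

$$\mathcal D:=\det\begin{pmatrix}D^2u&\nabla u\\ \nabla u^T&u\end{pmatrix}>0\quad\text{in }N .$$

*Statement (iii) of Theorem 2.1 holds. The set $S$ is a point if $I=\emptyset$ and a convex body otherwise, and $\rho,\kappa>0$ in $\Omega\setminus S$.*

**Proof.** Suppose that $w$ has a critical point in $N$, with value $\ell$. Replacing $y$ by $-y$ if necessary, we may assume $\ell\ge0$. By the Hartman–Wintner theorem, at least four sectors meet at this point, on which $w-\ell$ has alternating signs. By Lemma 5.2, two negative sectors can be joined within $\{w<\ell\}$. The resulting Jordan curve encloses a component of $\{w>\ell\}$, contrary to Lemma 5.1.

Since $y$ was arbitrary, the Jacobian of $\nabla u/B$ does not vanish in $N$. By (3) and a row operation, this Jacobian equals $t\mathcal D/B^3$. Where $\rho>0$ we have

$$\mathcal D=u\det D^2u+\kappa\rho^3 .$$

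On a closed level line in $\{u<0\}$, the first term is nonnegative and $\kappa$ is positive somewhere. As $N$ is connected, $\mathcal D>0$ in $N$.

Since $u$ has no critical point in $\{u\le0\}$, the set $\{u=0\}$ is a Jordan curve bounding $P$. Its curvature is $\mathcal D/\rho^3>0$, so $P$ is convex.

In $P\cap N$, the matrix $D^2\log u$ has determinant $\mathcal D/u^3>0$ and negative trace. It vanishes a.e. on $I$. Hence $\log u$ is concave, and strictly so if $I=\emptyset$. This gives the assertions on $S$, and $\rho,\kappa>0$ in $P\setminus S$.

In $\{u<0\}$, the function $\kappa/\rho=\operatorname{Re}\bigl(u_{zz}/(2u_z^2)\bigr)$ is harmonic, where $z=x_1+ix_2$. It is positive on $\partial P$, and its lower limit at $\partial\Omega$ is nonnegative by Lemma 3.1. So it is positive, and all level sets are convex. □

## 6. Second-order optimality conditions

Consider the form and the space

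$$q(z)=\int_\Omega|\nabla z|^2-\int_Pz^2,\qquad \mathcal V=\{z\in H_0^1(\Omega);\ z\text{ is constant a.e. on }I\}.$$

The integral over $P$ includes the contact set. Our aim is the following result.

**Proposition 6.1.** *There is no two-dimensional subspace of $\mathcal V$ on which $q\le0$.*

We use $(t,\theta)$ as coordinates, and denote derivatives in these coordinates by subscripts. In $\Omega\setminus S$, set

$$a=\rho^4,\qquad p=u/\rho,\qquad k=Y\cdot e .$$

Note that $a=4t^2/(1+p_+^2)^2$. The functions $t,\theta,p,k$ are locally in $W^{2,m}$ for every finite $m$, which justifies the computations below.

**Lemma 6.2.** *The map $(t,\theta)$ is a $C^1$ diffeomorphism of $\Omega\setminus S$ onto an open subset of $(0,M^2/2)\times\mathbb R/2\pi\mathbb Z$. The image meets each line $\theta=\text{const}$ in an interval with upper end $M^2/2$, along which $u$ increases. With $r:=ap_t$, we have*

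$$k_t=-p,\qquad k_{\theta\theta}+k=r>0 .\tag{8}$$

**Proof.** Differentiating $\tau\cdot\nabla u=0$ gives $D^2u\,\tau=-\rho\nabla\theta$. Hence, by (4),

$$\nabla t=\rho^2R\nabla\theta,\qquad \nabla t\cdot\nabla u=\kappa\rho^3>0 .\tag{9}$$

By Proposition 5.3, $(u,\theta)$ is a diffeomorphism of $\Omega\setminus S$ onto $(-h,M)\times\mathbb R/2\pi\mathbb Z$. By (9), $t$ increases with $u$ along the lines of constant $\theta$. This proves the assertions on the coordinates.

The second identity in (3) reads $e\cdot dY=-p\,dt$. So $k_t=-p$, $k_\theta=Y\cdot\tau$ and $k_{\theta\theta}+k=\tau\cdot Y_\theta$. At a given point, apply (4) with $y=e$ to get $DY\,\tau=-\rho^2R\nabla p$. With (9), this yields $\tau\cdot Y_\theta=\rho^4p_t$.

Finally, (4) gives $\nabla\rho\cdot\nabla t=-\rho\det D^2u$. Therefore $\nabla p\cdot\nabla t=\mathcal D/\rho>0$, and $r>0$. □

**Lemma 6.3.** *The function $\Psi=tp+\frac12k$ is positive, and*

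$$t^2\bigl(t^{-2}a\Psi_t\bigr)_t+\Psi_{\theta\theta}+\Psi=-\beta,\qquad\beta:=\frac{2p_+^2}{1+p_+^2}\,r .\tag{10}$$

**Proof.** In $P\setminus S$ we have $2\Psi=B/\rho+tp>0$. In $\{u\le0\}$ we have $2\Psi=W\cdot e$. This is positive near $\partial\Omega$, and it increases with $u$ at fixed $\theta$, since $e\cdot dW=\rho\,du$ there.

By (8), $\Psi_t=tp_t+p/2$ and $\Psi_{\theta\theta}+\Psi=-tr_t+r/2$. Also,

$$t^2\bigl(t^{-2}a\Psi_t\bigr)_t=t^2\Bigl(\frac rt+\frac{2p}{(1+p_+^2)^2}\Bigr)_t=tr_t-\frac r2-\beta .$$

Adding these relations gives (10). □

The function $B/\rho=tp+k$ solves (10) with right-hand side zero. Halving the coefficient of $k$ is what will compensate for the water lying on the floor.

**Proof of Proposition 6.1.** Let $\mathcal V_0$ consist of the Lipschitz functions with compact support in $\Omega$ that equal $\eta u$ near $S$, for some $\eta\in\mathbb R$. This space is dense in $\mathcal V$, because $S$ is either a point, which has zero capacity, or the convex body $I$.

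Let $z\in\mathcal V_0$, and put $\psi=z/\rho$. Take $T<M^2/2$ so close to $M^2/2$ that $\{t=T\}$ is a full coordinate circle, and that $u>0$ and $z=\eta u$ on $\{t\ge T\}$. Extend $\psi$ by zero to $(0,T]\times\mathbb R/2\pi\mathbb Z$. Double integrals below are over this cylinder, and $\oint$ denotes integration in $\theta$ at $t=T$.

*Step 1: change of variables.* In $\Omega\setminus S$ we have $\Delta\nabla u=-\mathbf 1_P\nabla u$, so $\Delta\rho=(|\nabla\theta|^2-\mathbf 1_P)\rho$. Hence

$$|\nabla z|^2-\mathbf 1_Pz^2=\rho^2\bigl(|\nabla\psi|^2-|\nabla\theta|^2\psi^2\bigr)+\operatorname{div}(\psi^2\rho\nabla\rho).$$

Integrate this over $\{t<T\}$, using (9) and $dt\,d\theta=\rho^2|\nabla\theta|^2dx$. On $\{t>T\}$, integrate by parts using (1). With $\nu=\nabla t/|\nabla t|$, the boundary terms add up to

$$\eta^2\int_{\{t=T\}}(p^2\rho\,\partial_\nu\rho-u\,\partial_\nu u)\,ds=-\eta^2\oint rp .$$

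We obtain

$$q(z)=\iint(a\psi_t^2+\psi_\theta^2-\psi^2)-\eta^2\oint rp-\eta^2M^2|I| .\tag{11}$$

*Step 2: Hardy's operator.* Let $A=\int_0^t\psi$ and $\chi=t\psi-A$. Then

$$\chi_t=t\psi_t,\qquad \psi^2=t^{-2}\chi^2+(A^2/t)_t,\qquad \psi_\theta^2=t^{-2}\chi_\theta^2+(A_\theta^2/t)_t .$$

Therefore

$$\iint(a\psi_t^2+\psi_\theta^2-\psi^2)=\iint t^{-2}(a\chi_t^2+\chi_\theta^2-\chi^2)+\frac1T\oint(A_\theta^2-A^2).\tag{12}$$

By Lemma 6.2, $\chi$ vanishes near $\partial\Omega$ and outside the coordinate image. Multiplying (10) by $t^{-2}\chi^2/\Psi$ and integrating, we get

$$\iint t^{-2}(a\chi_t^2+\chi_\theta^2-\chi^2)=\mathcal E+\oint\frac{a\Psi_t}{T^2}\,\frac{\chi^2}{\Psi},\tag{13}$$

where

$$\mathcal E=\iint t^{-2}\Bigl[\Psi^2\bigl(a(\chi/\Psi)_t^2+(\chi/\Psi)_\theta^2\bigr)+\beta\chi^2/\Psi\Bigr].$$

Fix a disc $\mathcal O\Subset P\setminus S$, and take $T>\sup_{\mathcal O}t$. Since $\beta$ is bounded away from zero on $\mathcal O$ and $\chi_t=t\psi_t$, we have

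$$\mathcal E\ge c_0\int_{\mathcal O}\psi_t^2\,dx,$$

with $c_0>0$ independent of $z$ and $T$.

*Step 3: the contact term.* At $t=T$ we have $a\Psi_t/T^2\ge r/T$ and $\chi=\eta Tp-A$. So

$$\chi^2/\Psi\ge2\eta\chi-\eta^2\Psi=\eta^2Tp-2\eta A-\tfrac12\eta^2k .$$

Let $A^*(\theta)=(A+\eta k)(T,\theta)$. By (8), this function does not depend on $T$, and

$$\oint\bigl((A^*_\theta)^2-(A^*)^2\bigr)=\oint(A_\theta^2-A^2)-2\eta\oint rA-\eta^2\oint rk .$$

Combining these relations with (11)–(13), we find

$$q(z)\ge\mathcal E+\frac1T\oint\bigl((A^*_\theta)^2-(A^*)^2\bigr)+\eta^2\Bigl(\frac1{2T}\oint rk-M^2|I|\Bigr).$$

Now $Y_\theta=r\tau$, and $DY=M^2\mathrm{Id}$ a.e. on $I$. By Stokes' formula,

$$\frac12\oint rk=\int_{\{t>T\}}\det DY\,dx\longrightarrow M^4|I|\quad\text{as }T\uparrow M^2/2 .$$

In the limit,

$$q(z)-c_0\int_{\mathcal O}\psi_t^2\,dx\ \ge\ \frac2{M^2}\int_0^{2\pi}\bigl((A^*_\theta)^2-(A^*)^2\bigr)d\theta+\eta^2M^2|I| .\tag{14}$$

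*Step 4: conclusion.* By Wirtinger's inequality, the right-hand side of (14) is nonnegative under the single linear condition $\int A^*d\theta=0$. The left-hand side is a continuous quadratic form on $\mathcal V$. By density, it is not negative definite on any two-dimensional subspace of $\mathcal V$.

Suppose that the proposition fails. Then the two lowest eigenvalues of $q$ on $\mathcal V$, relative to the $L^2$ norm, are nonpositive. The span of the corresponding eigenfunctions contains some $z\ne0$ with $q(z)\ge c_0\int_{\mathcal O}\psi_t^2$. This $z$ lies in the kernel of $q$, and $\psi_t=0$ in $\mathcal O$.

Thus $\Delta z+\mathbf 1_Pz=0$ in $N$. In $\mathcal O$ this equation reads $(a\psi_t)_t+\psi_{\theta\theta}+\psi=0$. So $z=u_y$ on an open set, for some $y$, and then in all of $N$ by unique continuation.

Being harmonic near $\partial\Omega$ and in $H_0^1(\Omega)$, the function $z$ tends to zero at $\partial\Omega$. Lemma 3.1(ii) gives $y=0$. Hence $z=0$, a contradiction. □

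**Proposition 6.4.** *Statement (ii) of Theorem 2.1 holds at every stationary point.*

**Proof.** By Lemma 2.2, we may assume $h>0$. Let $z\ne0$ vanish a.e. on $I$. Using $v=u+h$ and (1), we find for the bilinear form associated with $q$

$$q(z,v)=-h|P|z_P,\qquad q(v)=-M\int_Iv-hL-h^2|P|<-h^2|P| .$$

Since $v\in\mathcal V$, Proposition 6.1 shows that $q$ is positive definite on the $q$-orthogonal complement of $v$. Therefore

$$q(z)\ge\frac{q(z,v)^2}{q(v)}\ge-|P|z_P^2 .$$

The first inequality is strict unless $z$ is a multiple of $v$, and in that case the second one is strict. As $Q_v(z)=q(z)+|P|z_P^2$, the conclusion follows. □

## 7. Uniqueness and the decomposition algorithm

Let $\mathcal Tv$ be the solution of the classical obstacle problem with load $\gamma(v)$. The relaxation algorithm of [6, Section 10] is $v^{j+1}=\mathcal Tv^j$. We use three facts proved there.

- $\gamma(v)$ is the $L^2$ projection of $v$ onto $\{g\ge0;\ \int g=L\}$. Consequently $\gamma$, $DF$ and $\mathcal T$ are Lipschitz.
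- $F(\mathcal Tv)+\frac12\|\mathcal Tv-v\|^2\le F(v)$ for all $v\in K$.
- Every orbit has a subsequence converging in $H_0^1(\Omega)$ to a stationary point.

**Lemma 7.1.** *For each stationary point $\bar v$ there is $\alpha>0$ such that*

$$DF(v)(v-\bar v)\ge\alpha\|v-\bar v\|^2\quad\text{for all }v\in K\text{ near }\bar v .\tag{15}$$

**Proof.** Otherwise there are $v_j=\bar v+\delta_jz_j\in K$, with $\delta_j\downarrow0$, $\|z_j\|=1$ and $z_j\rightharpoonup z$, such that $DF(v_j)z_j\le o(\delta_j)$.

The set $\{\bar v=h(\bar v,L)\}$ is empty or a convex curve, so it is negligible. By [6, Lemma 2.2(ii)], the derivative of $h(\cdot,L)$ at $\bar v$ in the direction $z$ is then $z_P$. By dominated convergence and the Lipschitz property of $\gamma$ in $L^2$,

$$\bigl(\gamma(v_j)-\gamma(\bar v)\bigr)/\delta_j\to\mathbf 1_P(z-z_P)\quad\text{in }L^2(\Omega).$$

Hence

$$\delta_j^{-1}DF(\bar v)z_j+1-\int_P(z-z_P)^2\le o(1).$$

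The first term is nonnegative. It follows that $DF(\bar v)z=0$, so $z=0$ a.e. on $I$. It also follows that $\int_P(z-z_P)^2\ge1\ge\|z\|^2$. This contradicts Proposition 6.4. □

**Theorem 7.2.** *Under (H), the stationary point $\bar v$ is unique. There is $\vartheta\in(0,1)$ such that, for every $v^0\in K$, the relaxation algorithm satisfies $\|v^j-\bar v\|=O(\vartheta^j)$.*

**Proof.** Let $\bar v$ be any stationary point. It is a fixed point of $\mathcal T$. Integrating (15) along segments gives

$$F(v)-F(\bar v)\ge\tfrac\alpha2\|v-\bar v\|^2\quad\text{for }v\in K\text{ near }\bar v .\tag{16}$$

For such $v$, let $v'=\mathcal Tv$. By (15) and the variational inequality defining $v'$,

$$\alpha\|v'-\bar v\|^2\le DF(v')(v'-\bar v)\le\int_\Omega(\gamma(v)-\gamma(v'))(v'-\bar v)\le C\|v-v'\|\,\|v'-\bar v\| .$$

Since $DF$ is Lipschitz, we deduce that

$$F(v')-F(\bar v)\le C'\|v-v'\|^2\le2C'\bigl(F(v)-F(v')\bigr).$$

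Thus $F(v')-F(\bar v)\le\vartheta^2(F(v)-F(\bar v))$ for some $\vartheta<1$. By (16) and the continuity of $\mathcal T$, orbits starting close to $\bar v$ stay close to it and converge at this rate.

Every orbit has a stationary limit point, and therefore converges to it. The basins of attraction of the stationary points are thus open in $K$, nonempty and disjoint, and they cover $K$. Since $K$ is connected, there is only one. □

Together with Propositions 5.3 and 6.4, this proves Theorem 2.1.

## 8. Numerical approximation of solutions

Let $\Omega$ be a convex polygon, with a regular family of triangulations of mesh size $\varepsilon$. Let $K_\varepsilon$ be the set of continuous piecewise affine functions in $K$. Under (H), the following result answers the question of [6, Remark 9.3(ii)]. Its last step is the argument of Falk [9].

**Theorem 8.1.** *Assume (H), with $\Omega$ a polygon. For $\varepsilon$ small enough, every stationary point $v_\varepsilon$ of $F$ on $K_\varepsilon$ satisfies $\|v_\varepsilon-\bar v\|\le C\varepsilon$, where $C$ is independent of $\varepsilon$ and $v_\varepsilon$.*

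**Proof.** Since $0\in K_\varepsilon$, we have $\|v_\varepsilon\|^2\le\int\gamma(v_\varepsilon)v_\varepsilon$. By [6, (15)], $\|\gamma(v)\|_{L^2}\le\delta\|v\|+C_\delta L$ for each $\delta>0$. So $v_\varepsilon$ is bounded.

Let $v$ be a weak limit point as $\varepsilon\to0$. Approximating $w\in K$ by elements of $K_\varepsilon$, we get along the corresponding subsequence

$$\|v\|^2\le\limsup\|v_\varepsilon\|^2\le\int_\Omega\nabla v\cdot\nabla w+\int_\Omega\gamma(v)(v-w).$$

So $v$ is stationary, and $v=\bar v$. Taking $w=\bar v$ shows that the convergence is strong.

The nodal interpolant $w_\varepsilon$ of $\bar v\in H^2(\Omega)$ belongs to $K_\varepsilon$. Its error is $O(\varepsilon)$ in $H^1$ and $O(\varepsilon^2)$ in $L^2$. By (15), discrete stationarity and (1),

$$\alpha\|v_\varepsilon-\bar v\|^2\le DF(v_\varepsilon)(w_\varepsilon-\bar v)\le C\varepsilon^2+C\varepsilon\|v_\varepsilon-\bar v\| .$$

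The conclusion follows. □

## 9. Can a load be added?

Uniqueness fails already for a uniform load, such as the weight of the membrane.

**Proposition 9.1.** *Let $f>0$ be constant and $\Omega=(-\ell,\ell)\times(-2,2)$, with $\ell$ large. There is $L>0$ for which (RP) has at least two stationary points, for every sufficiently large constant $\Phi$.*

**Proof.** Let $d=1/10$ and

$$h=f\bigl[(2-d)\tan d+\tfrac12(2-d)^2\bigr].$$

Then $0<h<2f$. Define an even function $V$ by

$$V(y)=\begin{cases}h+f(\cos y/\cos d-1),&0\le y\le d,\\ h-f(y-d)\tan d-\tfrac12f(y-d)^2,&d\le y\le2 .\end{cases}$$

It is nonnegative and solves $-V''=f+(V-h)_+$.

Let $w_\ell\in H_0^1(\Omega)$ solve $-\Delta w_\ell=f$. By monotone iteration, the equation $-\Delta v=f+(v-h)_+$ has a solution $v\in H_0^1(\Omega)$ with $w_\ell\le v\le V(x_2)$.

Away from the short sides, $w_\ell$ is close to $f(4-x_2^2)/2$, whose maximum is $2f>h$. Hence $L:=\int(v-h)_+$ satisfies $c\ell\le L\le C\ell$. For $\Phi\ge V(0)$, the function $v$ is stationary for this volume, and $F(v)\ge-C\ell$.

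The first Dirichlet eigenvalue of $(-3,3)\times(-2,2)$ is less than 1. Let $w_0\ge0$ be a corresponding eigenfunction, extended by zero, with $\int w_0=1$. Then $h(Lw_0,L)=0$ and $F(Lw_0)\le-c'\ell^2$. For large $\Phi$, the function $Lw_0$ is feasible. So, for large $\ell$, the stationary point $v$ is not a solution of (RP), and any solution is a second stationary point. □

Whether Theorem 2.1 extends to nonconstant concave obstacles, with $f=0$, remains open. Such obstacles exert horizontal forces, and the potential $W$ of Section 3 is then no longer single-valued in general.
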